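# On the Minimax Rate of Nonconvex Stochastic Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD), momentum SGD (mSGD) and AdaGrad need about $\varepsilon^{-4}$ stochastic gradients to guarantee a gradient norm of at most $\varepsilon$ on a smooth nonconvex loss. The known matching lower bound lets the dimension grow as $\varepsilon\to0$. It therefore says nothing about a model with a fixed number $N$ of parameters, which is the setting of almost sure convergence theory. We study the best rate attainable by any algorithm for fixed $N\ge12$. First, if a minimizer lies within unit distance of the initial point, the minimax rate is exactly $\varepsilon^{-4+8/(N+4)}$, up to logarithmic factors. Second, if the gradient points outward beyond the unit ball, the minimax exponent is $4-16/N+136/N^2+O(N^{-3})$. Our upper and lower bounds on this exponent differ by less than $0.0022$ at $N=12$. Third, if only the initial loss gap is bounded, the exponent $4$ cannot be improved. The upper bounds hold for all unbiased noise of bounded variance, and the lower bounds hold already for additive Gaussian noise.

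## 1 Introduction

Consider minimizing a smooth loss $g:\mathbb R^N\to\mathbb R$ from unbiased estimates $\nabla g(\theta,\xi_n)$ of its gradient. Two standard refinements of SGD are mSGD,
$$v_n=\alpha v_{n-1}+\epsilon_n\nabla g(\theta_n,\xi_n),\qquad \theta_{n+1}=\theta_n-v_n,$$
and the norm version of AdaGrad,
$$S_n=S_{n-1}+\|\nabla g(\theta_n,\xi_n)\|^2,\qquad \theta_{n+1}=\theta_n-\alpha_0S_n^{-1/2}\nabla g(\theta_n,\xi_n).$$
Jin, Xing and He (2022) study the almost sure convergence of both methods on nonconvex losses. They also ask how fast the methods converge and whether they improve on SGD. Behind these questions is a more basic one: how fast can any method converge under such assumptions?

The usual answer is that $\varepsilon^{-4}$ samples are necessary (Arjevani et al., 2023). That result needs a dimension polynomial in $1/\varepsilon$, whereas in convergence theory the dimension is fixed and the accuracy tends to zero. Convergence theorems also commonly keep the stationary points in a bounded region, and in fixed dimension such information changes the rate.

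This paper makes three contributions.

- For losses with a minimizer in the unit ball, we determine the minimax exponent exactly in every dimension $N\ge12$. It equals $4-8/(N+4)$. The same construction shows that, given only a bound on the loss gap, no choice of momentum or adaptive step size improves the exponent $4$.
- For confining losses, we give an algorithm with exponent $4-(16N-24)/(N^2+7N-12)$. It samples along random trees to reduce the capacity of a sublevel set, and then encloses what remains.
- We prove a lower bound for confining losses whose exponent is within $16/(N^2(N-1))$ of the upper bound. We do not close this last gap.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Related work

**Rates of SGD, mSGD and AdaGrad.** Ghadimi and Lan (2013) proved the $O(\varepsilon^{-4})$ bound for SGD. Comparable bounds hold for mSGD (Liu et al., 2020) and, up to logarithms, for AdaGrad (Ward et al., 2019). The faster rate stated by Jin, Xing and He (2022) assumes a local Polyak–Łojasiewicz condition, which we do not impose.

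**Lower bounds in high dimension.** Carmon et al. (2020) treated exact gradients, and Arjevani et al. (2023) treated stochastic gradients. The latter authors suggest that high-dimensional constructions are to some extent unavoidable. Their oracle also reveals exact function values. In fixed dimension this would remove the noise by finite differences, so our oracle returns stochastic gradients only.

**Fixed dimension without noise.** This subject was opened by Vavasis (1993) and developed by Bubeck and Mikulincer (2020) and by Hollender and Zampetakis (2023). Recently, gradient descent was shown to be optimal among randomized methods for $N\ge7$ with gradient queries (arXiv:2612.39689). Ou and Paudice (2027) show that six is the first dimension in which the optimal randomized exponent is two when values are also available. These are the closest results, and they concern exact oracles. We know of no published determination of the stochastic exponent in these dimensions.

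**Borrowed techniques.** Hiding a long descent path in low dimension, and trapping a descent path, are ideas from the noise-free literature above. Random sampling before local search is due to Aldous (1983). The link between random trees and capacity comes from Lyons (1992). We smooth by sup-convolution (Lasry and Lions, 1986). Adding a hidden global minimizer to a hard instance follows Carmon et al. (2020).

## 3 Main results

Norms are Euclidean, and $B(x,r)$ is a closed ball. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(1/\varepsilon)$ and constants depending on $N$.

**Assumption 1.** The loss $g$ is bounded below and continuously differentiable, and $\nabla g$ is $1$-Lipschitz.

**Assumption 2.** A query at $\theta$ returns $\nabla g(\theta,\xi_n)$, where the $\xi_n$ are independent, $\mathbb E\nabla g(\theta,\xi_n)=\nabla g(\theta)$, and $\mathbb E\|\nabla g(\theta,\xi_n)-\nabla g(\theta)\|^2\le1$. Each sample is used for one query.

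**Definition 1 (Loss classes).** Among the losses satisfying Assumption 1:

1. $\mathcal G_{\rm gap}$ consists of those with $g(0)-\inf g\le1$;
2. $\mathcal G_{\rm dist}$ consists of those with a global minimizer in $B(0,1)$;
3. $\mathcal G_{\rm conf}$ consists of the *confining* losses, for which $\langle\nabla g(\theta),\theta\rangle\ge0$ whenever $\|\theta\|\ge1$.

We have $\mathcal G_{\rm conf}\subset\mathcal G_{\rm dist}\subset\mathcal G_{\rm gap}$. Weight decay is a typical source of confinement.

**Definition 2 (Complexity).** For a class $\mathcal G$, let $n(\mathcal G,\varepsilon)$ be the least $n$ with the following property. Some randomized algorithm, making at most $n$ queries, outputs $\theta$ with $\|\nabla g(\theta)\|\le\varepsilon$ with probability at least $1/2$, for every $g\in\mathcal G$ and every oracle satisfying Assumption 2.

The definition covers SGD, mSGD, AdaGrad and Adam with arbitrary parameters. All statements below concern sufficiently small $\varepsilon$.

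### 3.1 Losses with a nearby minimizer

Our lower bounds rest on the following lemma. One should think of $\mathcal F_i$ as revealing the first $i$ stages of a hard instance.

**Lemma 1.** Let $f$ be a random $C^1$ function on $\mathbb R^N$, let $\mathcal T$ be a random set, and let $\mathcal F_1,\dots,\mathcal F_M$ be $\sigma$-fields. Suppose there are $\mathcal F_i$-measurable fields $m_i$ and $V_i$ such that, for every $x$,
$$\mathbb E\big[\|\nabla f(x)-m_i(x)\|^2\mid\mathcal F_i\big]\le V_i(x),\qquad \mathbb P(x\in\mathcal T\mid\mathcal F_i)\le\tfrac1{100},\qquad \sum_{i=1}^MV_i(x)\le V .$$
An algorithm that observes $\nabla f(x)+\mathcal N(0,\sigma^2I)$ at $n\le\sigma^2M/(100V)$ adaptively chosen points outputs a point of $\mathcal T$ with probability less than $1/2$.

*Proof.* Let $x_1,\dots,x_n$ be the queries. By averaging, some $i$ satisfies $\mathbb E\sum_tV_i(x_t)\le nV/M\le\sigma^2/100$. Abort the algorithm just before this running sum would exceed $\sigma^2/25$. By Markov's inequality, it is aborted with probability at most $1/4$.

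Let $\mathbb P'$ be the law of the instance and the aborted run when the answers are $m_i(x)+\mathcal N(0,\sigma^2I)$ instead. Under $\mathbb P'$, the run is independent of $(f,\mathcal T)$ given $\mathcal F_i$. Hence it succeeds with probability at most $1/100$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P'\|\mathbb P)=\frac{1}{2\sigma^2}\mathbb E'\sum_t\|\nabla f(x_t)-m_i(x_t)\|^2\le\frac1{2\sigma^2}\mathbb E'\sum_tV_i(x_t)\le\frac1{50}.$$
By Pinsker's inequality, the total variation distance is at most $1/10$. The original algorithm therefore succeeds with probability at most $1/4+1/10+1/100<1/2$. ∎

**Theorem 1.** For every $N\ge12$,
$$n(\mathcal G_{\rm dist},\varepsilon)=\tilde\Theta\big(\varepsilon^{-4+8/(N+4)}\big),\qquad n(\mathcal G_{\rm gap},\varepsilon)=\tilde\Theta(\varepsilon^{-4}).$$
The lower bounds lose only a factor $\log\log(1/\varepsilon)$, and they hold for the oracle $\nabla g(\theta)+\mathcal N(0,I/N)$.

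After adding a constant, the hard losses satisfy Assumptions 1 and 2 of Jin, Xing and He (2022). Thus neither momentum nor adaptive step sizes improve the worst-case exponent of SGD under those assumptions, even with twelve parameters.

### 3.2 A faster rate for confining losses

Comparing two loss values at distance $s$ from noisy gradients costs a multiple of $s^2$ samples. This suggests sampling along a tree that branches four times whenever the scale is halved, so that every scale costs the same.

Subdivide a cube dyadically into *cells*, and measure side lengths in cells. Call a set of cells *sparse* if every dyadic cube of side $s$ contains at most $s^{N-2}$ of them. A *random tree* in a dyadic cube $P$ has root $P$. Each node that is not a cell has four children, chosen independently and uniformly among its $2^N$ half-size subcubes.

**Lemma 2.** If $E$ is sparse and $P$ has side $s=2^m$, then a random tree in $P$ has a leaf in $E$ with probability at least $|E\cap P|/\big((m+1)s^{N-2}\big)$.

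*Proof.* Let $X$ count the leaves in $E$. There are $4^m$ leaves, each uniform in $P$, so $\mathbb EX=|E\cap P|/s^{N-2}$.

Fix a leaf and condition on its position. At most $4^k$ leaves have their last common ancestor with it $k$ generations up. Each of them is uniform in a cube of side $2^k$, and so lies in $E$ with probability at most $4^{-k}$. Summing over $0\le k\le m$ gives $\mathbb EX^2\le(m+1)\mathbb EX$. Now use $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

**Theorem 2.** For every $N\ge4$,
$$n(\mathcal G_{\rm conf},\varepsilon)=\tilde O(\varepsilon^{-\bar\kappa_N}),\qquad \bar\kappa_N=4-\frac{16N-24}{N^2+7N-12}.$$

### 3.3 A nearly matching lower bound

Let $\beta$ be the larger root of
$$N(N+1)\beta^2-(N^2+5N-10)\beta+2=0,$$
and put
$$a=\frac{2+(N+1)\beta}{2(N-1)},\qquad \kappa_N=2+\frac1a .\tag{1}$$

**Theorem 3.** For every $N\ge12$ there is $c>0$ such that
$$n(\mathcal G_{\rm conf},\varepsilon)\ge\frac{c\,\varepsilon^{-\kappa_N}}{\log\log(1/\varepsilon)},$$
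already for the oracle $\nabla g(\theta)+\mathcal N(0,I/N)$. Moreover,
$$0<\bar\kappa_N-\kappa_N<\frac{16}{N^2(N-1)}.$$

Both exponents therefore equal $4-16/N+136/N^2+O(N^{-3})$. Some values are:

| $N$ | $\mathcal G_{\rm gap}$ | $\mathcal G_{\rm dist}$ | $\mathcal G_{\rm conf}$, lower | $\mathcal G_{\rm conf}$, upper |
|---|---|---|---|---|
| 12 | 4 | 3.5 | 3.2201 | 3.2222 |
| 20 | 4 | 3.6667 | 3.4386 | 3.4394 |
| 100 | 4 | 3.9231 | 3.85253 | 3.85254 |

## 4 Conclusion and Future Work

For fixed $N\ge12$, the minimax exponent is $4$ under a bound on the loss gap and $4-8/(N+4)$ under a bound on the distance to a minimizer. For confining losses it is determined up to $O(N^{-3})$.

We have not found the exact confining exponent, and we prove no lower bounds for $N<12$. The constants in our algorithms grow quickly with $N$, so the upper bounds identify what is possible rather than practical methods. It would be interesting to know whether a simple modification of mSGD or AdaGrad attains them.

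## A Appendix Outline

Section B proves the lower bounds in Theorems 1 and 3. Section C proves the upper bounds in Theorems 1 and 2. Each section begins with auxiliary lemmas and a proof outline.

## B Lower bounds

Write $x=(t,y)\in\mathbb R\times\mathbb R^{N-1}$ and $e=(1,0)$. The constants $C,c$ depend only on $N$. We fix a small $\eta>0$ and then a large $h_*$, both depending only on $N$. The constants $C,c$ do not depend on these two choices, while those in $\lesssim$ and $\asymp$ may depend on $\eta$. The relation $X\ll Y$ means that $X/Y\to0$ as $h_*\to\infty$, uniformly over all levels of the construction.

**Lemma 3 (Coil).** For every even $n$ there are a smooth unit-speed curve $\Gamma:\mathbb R\to\mathbb R^N$ and a number $1\le A\le Cn^{N-1}$ with the following properties.

1. $A\langle\Gamma',e\rangle\ge1$, $\|\Gamma''\|+\|\Gamma'''\|\le C$, and $\|\Gamma(u)-\Gamma(u')\|\ge c\min\{|u-u'|,1\}$.
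2. Apart from an arc of length at most $Cn^N$ inside $B(0,C_1n/3)$, the curve runs along the axis $\mathbb Re$. Here $C_1\ge6$ depends only on $N$.
3. That arc contains $n^N$ straight segments of length $1/4$ on which $A\langle\Gamma',e\rangle=1$. Consecutive midpoints are at parameter distance between $1/2$ and $C$.

**Lemma 4 (Smoothing).** Suppose $F-C_0\|\cdot\|^2$ is concave, with $C_0\ge1$, and let $\partial F$ denote the superdifferential. Put
$$f(x)=\max_z\{F(z)-2C_0\|z-x\|^2\},$$
and let $z(x)$ be the maximizer. Then $\nabla f(x)=4C_0(z(x)-x)\in\partial F(z(x))$, and $\nabla f$ is $12C_0$-Lipschitz. Moreover, for every $z$,
$$\|\nabla f(x)-4C_0(z-x)\|\le2\operatorname{dist}\big(4C_0(z-x),\partial F(z)\big).\tag{2}$$

**Lemma 5 (Hard instance).** Let $N\ge12$ and $h\ge h_*$. There are a random function $f$ and a random point $x_*$ such that, with positive constants $L_0,c_1,C_2$ depending only on $N$:

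1. $\nabla f$ is $L_0$-Lipschitz, $f(0)-\inf f\le C_2h$, and $\langle\nabla f(x),x\rangle\ge0$ for $\|x\|\ge C_2h^a$;
2. $\|\nabla f(x)\|\ge c_1$ outside $B(x_*,2)$;
3. the hypotheses of Lemma 1 hold for $\mathcal T=B(x_*,2)$, with $M\ge h/C_2$ and $V\le C_2\log\log h$.

### B.1 Proof outline

The loss decreases along a narrow channel that ends at $x_*$. The channel passes through nested *rooms*, whose floors slope back toward their entrances. Inside each room it follows a coil and visits many smaller rooms at random positions. It leaves each room through a randomly placed door.

The rooms have thick, gentle walls, so noisy gradients reveal little about their positions. Two balances determine the exponents. The surface of a room must be large enough to hide its door, and its volume must be large enough to hide its children.

### B.2 Proof of Lemma 3

The grid graph $\{1,\dots,n\}^{N-1}$ has a Hamiltonian cycle because $n$ is even. Round each corner within distance $1/4$ of its vertex, using one fixed smooth template. This gives a closed curve of length $P\le Cn^{N-1}$.

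Starting at the midpoint of an edge, traverse this curve $n$ times, rising in the direction $e$ at a constant rate of one unit per turn. The resulting helix has $\langle\Gamma',e\rangle=1/A$, with $A=\sqrt{1+P^2}$. Each edge of each turn supplies a straight segment. Separate strands are at distance at least $c$, either horizontally or because they belong to different turns.

Join the two ends to a common vertical line by bends of bounded length, one below the first turn and one above the last. Choose the bends to rise at least as steeply as the helix. This can be done with uniformly bounded derivatives and separation, since only bounded local pieces are involved. Translate the vertical line to $\mathbb Re$. ∎

### B.3 Proof of Lemma 4

The maximized function is $2C_0$-strongly concave. Its maximizer is therefore unique, and the formula for $\nabla f$ is the envelope theorem.

Supergradients $v\in\partial F(z)$ and $v'\in\partial F(z')$ satisfy $\langle v-v',z-z'\rangle\le2C_0\|z-z'\|^2$. This gives $\|z(x)-z(x')\|\le2\|x-x'\|$, and hence the Lipschitz bound.

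For $v\in\partial F(z)$, strong concavity also gives $\|z(x)-z\|\le\|v-4C_0(z-x)\|/(2C_0)$, which is (2). ∎

### B.4 Proof of Lemma 5

**Step 1: Scales.** Put $b=a\beta-(\beta-1)/N$. The definitions of $a$ and $\beta$ give
$$(N-1)a=1+\tfrac{N+1}2\beta,\qquad Nb=3\beta+(N-2)a.\tag{3}$$
The quadratic defining $\beta$ is negative at $1$, and its roots are positive. Hence
$$1<\beta<\frac{N^2+5N-10}{N^2+N}.$$
This upper bound and the resulting bound on $a$ decrease for $N\ge12$. Thus $\beta<97/78$ and $a<109/132$. These estimates imply $3\beta+(N-2)a<N$. Also $b-a=(\beta-1)(a-1/N)>0$. Therefore
$$\beta/2<a<b<1 .$$

Choose $J=O(\log\log h)$ and $H_0\in[h_*,h_*^\beta)$ with $H_0^{\beta^J}=h$. For $1\le j\le J$, let $n_j$ be the least even integer such that $H_j:=n_j^NH_{j-1}\ge H_0^{\beta^j}$. Then $H_j\asymp H_{j-1}^\beta$ and $H_J\asymp h$. Set
$$\lambda_j=H_{j-1}^b,\qquad \rho_j=C_1n_j\lambda_j,\qquad \rho_0=H_0^a,\qquad H_{J+1}=H_J.$$
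We have $\rho_j\asymp H_j^a$, and (3) gives, for $1\le j\le J$,
$$\sqrt{H_j}\ll\rho_{j-1}\ll\lambda_j\ll H_{j-1},\qquad \rho_{j-1}^{N-1}\asymp H_{j-1}H_j^{(N+1)/2},\qquad \lambda_j^N\asymp H_j^3\rho_{j-1}^{N-2}.\tag{4}$$

**Step 2: Floors.** Let $\Gamma_j$ be the coil with $n=n_j$, scaled by $\lambda_j$ and parametrized by arclength. Let $A_j$ be its constant. Then $A_j\ll\lambda_j$ and $A_j\rho_j\ll H_j$.

For a small $c_0=c_0(N)$, every $x$ within $2c_0\lambda_j$ of $\Gamma_j$ has a unique nearest point $\Gamma_j(u(x))$. There $\nabla u$ equals $\Gamma_j'(u)$ times a factor in $[1/2,2]$.

Let $\chi$ be a smooth cutoff depending on $\operatorname{dist}(x,\Gamma_j)/\lambda_j$. It equals $1$ on the *core*, where this ratio is at most $c_0$, and vanishes where the ratio is at least $2c_0$. Define
$$\Phi_j(x)=A_j\big\langle e,\,(1-\chi)x+\chi\,\Gamma_j(u(x))\big\rangle .$$
The derivative of $\chi$ in the direction $\Gamma_j'(u(x))$ vanishes, so the derivative of $\Phi_j$ in that direction is at least $1/2$. Consequently
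$$\tfrac12\le\|\nabla\Phi_j\|\lesssim A_j,\qquad \|\nabla^2\Phi_j\|\lesssim A_j/\lambda_j\lesssim1 .$$
Outside $B(0,\rho_j/2)$ we have $\Phi_j=A_jt$. On the core, $\nabla\Phi_j$ is a positive multiple of $\Gamma_j'(u(x))$, and the multiple is $1$ along the straight segments.

At level $0$, let $\Gamma_0$ be the axis, $A_0=1$, and $\Phi_0=t$.

**Step 3: Rooms and channel.** There is one top room, of level $J$, with center $0$ and axis $e$. A room $v$ of level $j\ge1$ has one child of level $j-1$ for each straight segment of its copy of $\Gamma_j$. The axis $e_u$ of a child $u$ is the direction of that segment. Fix a deterministic orthonormal frame for each room.

Choose the following vectors independently.

- Each child $u$ of a level-$j$ room has a position offset $p_u$, uniform in $B(0,\eta\lambda_j)$. Its center $c_u$ is the midpoint of its segment, in the coil centered at its parent's center, plus $p_u$.
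- Each level-$j$ room $v$ has a door offset $q_v$, uniform in $B(0,\eta\rho_j)$.

The *inner ball* and *outer ball* of $v$ are $B(c_v,3\rho_j)$ and $B(c_v,30\rho_j)$. Siblings have centers at distance at least $c\lambda_j$, and their outer balls lie in the core along their straight segments.

First set all offsets to zero and define a curve $\gamma^\circ$ recursively. In a room it follows $\Gamma_j$ from height $t=-40\rho_j$ to $t=40\rho_j$. The middle portion of length $80\rho_{j-1}$ of each straight segment is replaced by the curve of the corresponding child. For the top room, extend the curve backward along the entire axis and end it at height $2\rho_J$.

Parametrize $\gamma^\circ$ by arclength $s\le\ell$, with $s=0$ at height $-40\rho_J$. Let $I_v$ be the parameter interval of $v$ and let $s_v$ be its left endpoint; the top room has $I_v=[0,\ell]$. The lengths satisfy $\ell_j\le n_j^N(\ell_{j-1}+C\lambda_j)$. Since $\sum_j\lambda_j/H_{j-1}\ll1$, we get $|I_v|\le H_j$.

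The *entry ramp* of a child $u$ of $v$ is the parameter interval of length $\lambda_j/10$ just before $I_u$. The *exit ramp* of $v$ corresponds to heights $\rho_j\le t\le2\rho_j$. The *middle part* of $v$ corresponds to $|t|\le2\rho_j$.

Define $\gamma=\gamma^\circ+\sum_v\zeta_v$, where $\zeta_v$ vanishes outside $I_v$ and is defined on $I_v$ as follows.

- It starts at $0$ and moves linearly to $p_u$ on the entry ramp of each child $u$.
- It jumps to $p_u+q_u$ at the end of $I_u$.
- It moves linearly to $q_v$ on the exit ramp of $v$.
- It is constant elsewhere.

Each jump cancels the final value of $\zeta_u$, so $\gamma$ is continuous. Ramps are disjoint, so $\|\gamma'-(\gamma^\circ)'\|\le C\eta$. Set $x_*=\gamma(\ell)$.

We record the resulting geometry. The channel enters each room exactly along its axis, and its middle part lies in $B(c_v,2.5\rho_j)$.

For $j\ge1$, bridge the middle parts of the children of $v$ by straight segments. The resulting curve $\bar\gamma$ is a $C\eta$-Lipschitz perturbation of the coil of $v$. The perturbation has size at most $2\eta\lambda_j$ before the exit ramp. Lemma 3 therefore gives
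$$\|\bar\gamma(r)-\bar\gamma(r')\|\ge c\min\{|r-r'|,\lambda_j\}.\tag{5}$$
Since the coil is straight near each child $u$, we also have
$$\|\gamma(s)-c_u\|\ge35\rho_{j-1}\qquad(s\in I_v\setminus I_u).\tag{6}$$

**Step 4: The landscape.** For a level-$j$ room, using its frame, put
$$\varphi_v(x)=2H_j-s_v+\Phi_j(x-c_v),\qquad \nu_v(x)=\|x-c_v\|+4d_v(x),$$
where $d_v$ is the distance to the ray $c_v-\mathbb R_+e_v$. On the outer ball,
$$H_j\le\varphi_v+s_v\le3H_j.$$

Fix a smooth nonincreasing $\omega$, equal to $1$ on $(-\infty,15]$ and to $0$ on $[30,\infty)$. Set $\Omega_v=\omega(\nu_v/\rho_j)$. It equals $1$ on the inner ball and vanishes outside the outer ball.

Let $P_v$ be the function $\varphi$ of the parent of $v$. For the top room, let $P_v=3H_J+\nu_v$. Define $R$ by starting with this last function and, from the top down, replacing $P_v$ on the outer ball of $v$ by
$$(1-\Omega_v)P_v+\Omega_v\varphi_v .$$
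On that ball $0\le P_v-\varphi_v\lesssim H_{j+1}$, so each replacement lowers the function.

Call the outer ball minus the inner ball the *shell* of $v$. For the top room, include the whole exterior in its shell. On the shell, away from the ray,
$$\nabla R=\alpha e_v+\mu\nabla\nu_v,\qquad \alpha,\mu\ge0,\qquad 1\le\alpha+\mu\lesssim H_{j+1}/\rho_j.\tag{7}$$
In coordinates centered at $c_v$, we have $\nabla\nu_v=5x/\|x\|$ for $t\ge0$ and $\nabla\nu_v=x/\|x\|+4(0,y/\|y\|)$ for $t\le0$. Hence $\|\nabla R\|\ge c$ on the shell. Together with Step 2, this gives $\|\nabla R\|\ge c$ away from the rays. On the inner ball of a room of level $j\ge1$, we also have $\|\nabla R\|\lesssim H_j/\rho_{j-1}\ll\sqrt{H_j}$.

Finally, define
$$Q(z)=\min_{s\le\ell}\{\|z-\gamma(s)\|^2-s\},\qquad F=\min\{R,Q\}.$$

**Step 5: Where the channel is visible.** Call $s$ a *candidate* at $z$ if $\|z-\gamma(s)\|^2\le R(z)+s$.

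The top function $\nu$ is $5$-Lipschitz, and $\nu(\gamma(s))+s\lesssim H_J$ for all $s\le\ell$. Thus every candidate satisfies $\|z-\gamma(s)\|\lesssim\sqrt{H_J}$. More precisely, if $z$ lies in the inner ball of a level-$j$ room $v$, then every candidate satisfies
$$s\in I_v,\qquad \|z-\gamma(s)\|\lesssim\sqrt{H_j}.\tag{8}$$
This follows by induction from the top. If $s\in I_v$, then $R(z)+s\le\varphi_v(z)+s\le4H_j$. If $z$ also lies in the outer ball of a child $u$, then (4) and (6) force $s\in I_u$.

The same argument and the lower bounds on the floors give
$$R(z)+s\ge H_0\qquad\text{for every candidate }s.\tag{9}$$
For $s<0$, this follows directly from $R=3H_J+\nu$.

Now let $v$ be the smallest room whose inner ball contains $z$. By (8), no candidate lies in the middle part of a child of $v$. By (5), all candidates lie on one arc on which
$$\|\gamma'-\tau\|\le C\eta\tag{10}$$
for some unit vector $\tau$. At level $0$, take $\tau=e_v$. If $z$ is outside the top inner ball, the arc lies on the backward axis and $\tau=e$.

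If a candidate exists, one of the following holds.

- **(a)** The vector $\nabla R(z)$ makes an angle at most $C\eta$ with $\tau$.
- **(b)** The point $z$ lies in the rear of the shell of a room $u$, the arc is on its axis, and $\tau=e_u$.

Indeed, if $z$ is in no shell, then $R=\varphi_v$ locally. In that case $z$ lies in the core or in the region where $\Phi_j=A_jt$, and Step 2 gives (a). In the front of a shell, the door offset is at most $\eta$ times the room's radius, and (7) gives (a). The remaining case is (b).

**Step 6: Smoothness and absence of other stationary points.** We first show that $R$ is locally $C^{1,1}$, with uniformly bounded Hessian, wherever $R\le Q$.

On floors this follows from Step 2. On a level-$j$ shell, all Hessian terms except $\mu\nabla^2\nu_v$ are bounded by a multiple of $(A_j/\rho_j)+(H_{j+1}/\rho_j^2)\lesssim1$. The remaining term is $O(\mu/d_v)$, which is bounded if $d_v\ge\rho_j$.

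Suppose $d_v<\rho_j$, at a point where $\Omega_v<1$ (elsewhere $\mu=0$). The nearest point of the ray is then a channel point $\gamma(s)$. Put $D=(1-\Omega_v)(P_v-\varphi_v)$ on the outer ball. From $R\le Q$ we obtain $d_v^2\ge R+s\ge H_0+D$. Since $|\omega'|\le C\sqrt{1-\omega}$,
$$\mu\lesssim1+\frac{\sqrt{H_{j+1}D}}{\rho_j}\lesssim d_v .$$
Outside the top outer ball, $\mu=1$ and $d_v^2\ge H_0$. This proves the claim.

At every point, the continuous function $F$ is thus touched from above either by $R$ or by one of the paraboloids defining $Q$. Hence $F-C_0\|\cdot\|^2$ is concave for some constant $C_0\ge1$ that is independent of $h$.

We use the standard formula for a minimum over a compact family of $C^1$ functions with jointly continuous gradients: its superdifferential is the convex hull of the active gradients (Cannarsa and Sinestrari, 2004). Here these are $\nabla R(z)$, if $R\le Q$, and $G_s=2(z-\gamma(s))$ for the minimizers $s$, if $Q\le R$. In particular, (8) shows that supergradients have norm $\lesssim\sqrt{H_j}$ on a level-$j$ inner ball, and norm $\lesssim\sqrt h$ everywhere.

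Suppose $Q\le R$ at $z$. Every minimizer $s$ satisfies
$$\langle G_s,\gamma'(s-)\rangle\ge-1,\qquad\text{and}\qquad \langle G_s,\gamma'(s+)\rangle\le-1\ \text{ if }s<\ell.\tag{11}$$
For two minimizers $s<s'$, (10) and (11) give $\langle G_s-G_{s'},\tau\rangle\le C\eta(\|G_s\|+\|G_{s'}\|)$. But $G_s-G_{s'}=2(\gamma(s')-\gamma(s))$ is almost parallel to $\tau$. Hence all the $G_s$ lie within $C\eta\|G\|$ of any one of them, which we call $G$.

If $Q<R$, then (11) gives $\|G\|\ge1/2$ unless $\|z-x_*\|<1$. Outside that ball, every supergradient therefore has norm at least $1/4$.

If $Q=R$, then $\|G\|\ge1/\eta$ by (9). Set $w=\tau+G/(2\|G\|)$. By (10) and (11), $\langle G_s,w\rangle\ge\|G\|/4$ for every minimizer. In case (a), $\langle\nabla R,w\rangle\ge\|\nabla R\|/4$. In case (b), $G/\|G\|=(0,y/\|y\|)+O(\eta)$, so $\langle\nabla\nu_u,w\rangle\ge-1-\frac12+2-C\eta\ge\frac14$. Then (7) gives $\langle\nabla R,w\rangle\ge1/4$. In both cases, every convex combination of active gradients has norm at least $c$.

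If $R<Q$, Step 4 gives the same bound. Let $f$ be the smoothing of $F$ from Lemma 4. We have proved assertion 2 and the Lipschitz bound in assertion 1.

**Step 7: Gap and confinement.** The bounds $-H_J\le F\le3H_J+\nu$ give $f(0)-\inf f\lesssim h$.

Let $\|x\|\ge40\rho_J$. Then $z=z(x)$ lies outside the top outer ball. An active gradient $v$ at $z=(t,y)$ is either $\nabla\nu(z)$ or $(-1,2y)$, the latter only when $t<-1$. In both cases $\langle v,z\rangle\ge\|v\|^2/4$. This inequality is preserved by convex combinations. For $v=\nabla f(x)$, it gives
$$\langle v,x\rangle=\langle v,z\rangle-\|v\|^2/(4C_0)\ge0.$$
This completes assertion 1.

**Step 8: Conditional variances.** Number the level-$0$ rooms $1,\dots,M$ along the channel, so that $M=H_J/H_0$. Fix $i$. Let $v_0$ be the $i$-th room and let $v_1,\dots,v_J$ be its ancestors. Let $s^i$ be the start of the exit ramp of $v_0$.

Let $\mathcal F_i$ be generated by the position offsets of rooms entered before $s^i$ and the door offsets of rooms left before $s^i$. Call a room *later* if it has not been entered by $s^i$. The top door offset is independent of $\mathcal F_i$, so
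$$\mathbb P(x\in B(x_*,2)\mid\mathcal F_i)\le\big(2/(\eta\rho_J)\big)^N\le1/100.$$

Define $F^i$ like $F$, but omit the later rooms and stop the channel at $s^i$. This function is $\mathcal F_i$-measurable. Every remaining room keeps the part of the channel that enters it, so (8), the semiconcavity bound and the supergradient upper bounds also hold for $F^i$. Let $m_i$ be the gradient of its smoothing.

Fix $x$, and let $z$ be the corresponding maximizer for $F^i$. By (2),
$$\|\nabla f(x)-m_i(x)\|\le2\operatorname{dist}(m_i(x),\partial F(z)).\tag{12}$$
If $z$ is outside the top inner ball, then $F=F^i$ near $z$ and the error is zero. Otherwise, let $j$ be the least index such that $z$ is in the inner ball of $v_j$. The squared error is then $\lesssim H_j$, and $\|x-z\|\lesssim\sqrt{H_j}$.

Suppose $j\ge1$. We have $F=F^i$ near $z$ unless one of the following events occurs.

- $E_1$: the point $z$ lies in the outer ball of a later child of $v_j$.
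- $E_2$: some $s\ge s^i$ is a candidate at $z$.

On $E_1\setminus E_2$, (6) and (8) show that neither function has a candidate at $z$. The error is then $\lesssim H_j/\rho_{j-1}$. Only one child can contain $z$, so by (4) this event contributes
$$\lesssim\Big(\frac{H_j}{\rho_{j-1}}\Big)^2\Big(\frac{\rho_{j-1}}{\lambda_j}\Big)^N\asymp\frac1{H_j}$$
to the conditional mean squared error.

On $E_2$, the channel passes within $W\asymp\sqrt{H_j}$ of $z$, at a parameter in $I_{v_j}$ beyond the middle part of $v_{j-1}$. At every such parameter, at least one of the following unrevealed offsets enters $\gamma(s)$ with a coefficient in $[1/2,1]$:

1. $p_u$ for a later child $u$ of $v_j$;
2. $q_{v_j}$;
3. $q_{v_{j-1}}$.

Cover each corresponding arc by a parameter net of spacing $W$. If the offset is uniform in a ball of radius $r$, a given net point lands within $3W$ of $z$ with probability $\lesssim(W/r)^N$.

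The arcs of the first type have total length at most $H_j$. By (4), their contribution is $\lesssim H_j^2W^{N-1}/\lambda_j^N\lesssim1/H_j$.

The arc of the second type has length $\lesssim\rho_j$. Its contribution is $\lesssim H_j(W/\rho_j)^{N-1}\lesssim1/H_j$.

For the third type, condition on all the other offsets. A net point can matter only if its position with $q_{v_{j-1}}=0$ is within $2\rho_{j-1}$ of $z$. By (5), there are $\lesssim\rho_{j-1}/W$ such points. The contribution is therefore
$$\lesssim H_j(W/\rho_{j-1})^{N-1}\asymp1/H_{j-1}.$$
Unless $v_{j-1}$ is the last child of $v_j$, this contribution vanishes for $x$ outside $B(c_{v_{j-1}},C\lambda_j)$.

For a child $u$ of a level-$j$ room $v$, define $Z_u=B(c_u,C\lambda_j)$ if $u$ is not the last child, and $Z_u=B(c_v,4\rho_j)$ if it is. For the top room, use $B(0,4\rho_J)$. Each $Z_u$ contains the ball about $c_u$ of four times the radius parameter of $u$. The estimates above show that we may take
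$$V_i(x)=C'\sum_{j=0}^J\frac{\mathbf 1\{x\in Z_{v_j}\}}{H_j}.$$
Here $C'$ also absorbs the case $j=0$, because $H_0<h_*^\beta$ is bounded.

Siblings are separated by $c\lambda_j$, and rooms of the same level have disjoint outer balls. Thus each $x$ belongs to only a bounded number of sets $Z_u$ at each level. A level-$j$ room contains $H_j/H_0$ rooms of level $0$. Hence $\sum_iV_i(x)$ is at most a constant times $J+1$, which proves assertion 3. ∎

### B.5 Proof of Theorem 3 and the lower bounds in Theorem 1

Put $\Lambda=c_1/(2L_0\varepsilon)$ and
$$g(\theta)=\frac{f(\Lambda\theta)}{L_0\Lambda^2}.$$
Then $g$ satisfies Assumption 1, and $\|\nabla g(\theta)\|\ge2\varepsilon$ unless $\Lambda\theta\in\mathcal T$. The noise $\mathcal N(0,I/N)$ for $g$ corresponds to $\sigma^2=L_0^2\Lambda^2/N\asymp\varepsilon^{-2}$ for $f$. By Lemmas 1 and 5, any algorithm needs at least a constant times
$$\varepsilon^{-2}h/\log\log h\tag{13}$$
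queries.

If $h$ is a small multiple of $\varepsilon^{-2}$, then $g\in\mathcal G_{\rm gap}$. If $h$ is a small multiple of $\varepsilon^{-1/a}$, then $g\in\mathcal G_{\rm conf}$. This proves the two corresponding lower bounds.

For $\mathcal G_{\rm dist}$, let $p$ be independent and uniform in $B(0,D)$, where $D=h^{1/2+2/N}$. Replace $F$ by
$$\tilde F(z)=\min\{F(z),\|z-p\|^2-2H_J\},$$
and let $\tilde f$ be its smoothing. We have $\tilde f\ge-2H_J=\tilde f(p)$, so $p$ is a global minimizer.

Since $F\le3H_J+\nu$, the new paraboloid is active only within distance $O(\sqrt h)$ of $p$. By (2), $\nabla\tilde f=\nabla f$ outside a ball of radius $O(\sqrt h)$ about $p$. Both gradients are $O(\sqrt h)$ everywhere.

A fixed point lies in this ball with probability $O((\sqrt h/D)^N)=O(h^{-2})$. Add the ball to $\mathcal T$, and replace $V_i$ by $2V_i+O(1/h)$. The hypotheses of Lemma 1 still hold, with $V=O(\log\log h)$. The rescaled loss belongs to $\mathcal G_{\rm dist}$ when $D\le\Lambda$. We may therefore take $h\asymp\varepsilon^{-2N/(N+4)}$ in (13), which gives the exponent $4-8/(N+4)$.

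It remains to compare the confining exponents. Eliminating $b$ from (3) gives
$$Na=4+\frac{(N-2)(N+1)}{2(N-1)}-\frac1{(N-1)\beta}.$$
Let $a_0$ be the value of this expression for $a$ at $\beta=1$. Then $a_0>1/2$ and $\bar\kappa_N=2+1/a_0$. Since $0<\beta-1<4/N$,
$$0<\bar\kappa_N-\kappa_N=\frac{1-1/\beta}{N(N-1)\,a\,a_0}<\frac{16}{N^2(N-1)}.\qquad∎$$

## C Upper bounds

We use the median-of-means estimate: a mean can be estimated to accuracy $\delta$, with failure probability $p$, from $O((1+\mathrm{Var}/\delta^2)\log(1/p))$ samples. Only polynomially many estimates in $1/\varepsilon$ occur below. At a logarithmic cost, we may therefore assume that all of them are accurate with probability at least $0.9$.

**Lemma 6 (Descent).** Let $g\in\mathcal G_{\rm conf}$ and $x\in B(0,1)$. With $\tilde O(\varepsilon^{-2})$ queries, one can either find an $\varepsilon$-stationary point, or find $x^+\in B(0,1)$ such that
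$$g(x^+)\le g(x)-\varepsilon^2/36\quad\text{and}\quad g\le g(x)\text{ on }[x,x^+].$$
Without the restriction to the ball, this holds for every loss satisfying Assumption 1.

Normalize $g(0)=0$ and fix an accuracy $\delta\in[\varepsilon^2,1]$. Subdivide $[-1,1]^N$ dyadically into closed cells whose side is a small constant times $\sqrt\delta$. As in Section 3.2, measure sides in cells. The root then has side $S\asymp\delta^{-1/2}$.

For a cell $\mathsf c$, let $m(\mathsf c)$ be the minimum of $g$ on $\mathsf c\cap B(0,1)$, with value $+\infty$ if this set is empty. One *unit* of cost will mean $\tilde O(1/\delta)$ queries.

**Lemma 7 (Cell values).** Every cell meeting $B(0,1)$ can be assigned a number $\hat m(\mathsf c)$ and a point $\hat x(\mathsf c)\in\mathsf c\cap B(0,1)$ such that
$$|\hat m(\mathsf c)-m(\mathsf c)|\le\delta,\qquad g(\hat x(\mathsf c))\le\hat m(\mathsf c)+\delta.$$
Revealing these data for any family of cells costs $s^2$ units for each dyadic cube of side $s$ that contains a cell of the family. Each cube is charged only once. A single value $g(x)$, $x\in B(0,1)$, can be estimated to accuracy $\delta$ for $S^2$ units.

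Set $\hat m=+\infty$ on the other cells. A *trap* is a pair $(U,x)$, where $U$ is a union of cells and $x\in U\cap B(0,1)$, such that every cell outside $U$ that touches $U$ has $m>g(x)$. A path in $B(0,1)$ that starts in $U$ and satisfies $g\le g(x)$ cannot leave $U$.

For $N\ge4$, put
$$r=S^{N/(2N-3)},\qquad k_1=r^{N-2},\qquad \mathcal B=r^{N-1}=S^N/k_1 .$$

**Lemma 8 (Shrinking a trap).** Let $g\in\mathcal G_{\rm conf}$ and $1\le k\le k_1$. Let $(U,x)$ be a trap, where $U$ is a union of disjoint dyadic cubes of sides $s_P$, whose strict ancestors have already been charged. With probability at least $0.9$, one can either find an $\varepsilon$-stationary point or find a trap $(U',x')$. The set $U'$ is the intersection of $U$ with a union of disjoint dyadic cubes satisfying $\sum s^{N-2}\le k$. All strict ancestors of these cubes have been charged. The cost is $\tilde O(\delta\varepsilon^{-4})$ queries plus
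$$\tilde O\Big(\mathcal B+\sum_P\big(s_P^N/k+s_P^2\big)\Big)\ \text{units}.$$

### C.1 Proof outline

Random trees find a level below which every sparse set of cells is small. We descend slightly below that level and explore the remaining low cells. Whenever a cube contains as many discovered cells as sparsity permits, we explore only its surface. Two such rounds leave a trap small enough to search exhaustively.

### C.2 Proof of Lemma 6

Estimate $\nabla g(x)$ by $v$ to accuracy $\varepsilon/12$. Let $x^+$ be the projection of $x-v$ onto $B(0,1)$, and put $d=x^+-x$. Then $\langle v,d\rangle\le-\|d\|^2$.

If $\|d\|\ge\varepsilon/3$, smoothness gives $g(x+td)\le g(x)-t\|d\|^2/4$ for $0\le t\le1$. This is the second alternative.

Otherwise write $x-v-x^+=\mu x^+$, where $\mu\ge0$, and $\mu>0$ only if $\|x^+\|=1$. Then $\nabla g(x^+)=-\mu x^++\Delta$, with $\|\Delta\|\le2\|d\|+\varepsilon/12<\varepsilon$. Confinement gives $\|\nabla g(x^+)\|^2\le\langle\nabla g(x^+),\Delta\rangle$, so $x^+$ is $\varepsilon$-stationary.

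Without projection, the same proof applies with $\mu=0$. ∎

### C.3 Proof of Lemma 7

For $x,y\in[-1,1]^N$, query a uniformly random point of $[x,y]$ and take the inner product of the answer with $x-y$. This is an unbiased estimate of $g(x)-g(y)$, with variance $O(\|x-y\|^2)$.

For each dyadic cube, estimate the difference between the values at its center and at its parent's center, to accuracy $\delta/(3\log_2(2S))$. A cube of side $s$ costs $\tilde O(s^2/\delta)$ queries. Summing along ancestors estimates the value at a cell center to accuracy $\delta/3$.

Also estimate the gradient at that center to accuracy $\sqrt\delta/2$, which costs one unit. Minimize the resulting affine approximation over $\mathsf c\cap B(0,1)$ to obtain $\hat m(\mathsf c)$ and $\hat x(\mathsf c)$. For a sufficiently small cell-size constant, the approximation error is at most $\delta$ throughout the cell.

The last assertion follows by comparing $x$ directly with $0$. ∎

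We regard the estimates for all cubes as drawn in advance and revealed only when charged.

### C.4 Proof of Lemma 8

**Step 1: Sampling.** In each cube $P$ of $U$, draw $\lceil Ls_P^{N-2}/k\rceil$ independent random trees, where $L=3\log_2(2S)$. Every generation of a tree costs at most $s_P^2$ units, so this is within the stated cost.

Let $\ell$ be the least value of $\hat m$ on the leaves. Call a cell of $U$ *low* if $\hat m<\ell$. We claim that, with probability at least $1-e^{-3}$, every sparse set of low cells has fewer than $k$ elements.

Let $\ell_*$ be the least level for which $\{\hat m\le\ell_*\}$ contains a sparse set of at least $k$ cells of $U$, and fix such a set. If no such level exists, there is nothing to prove. By Lemma 2, all the trees miss this set with probability at most $e^{-3}$. If one hits it, then $\ell\le\ell_*$, proving the claim.

**Step 2: Descent.** Estimate $g(x)$ by $\hat g(x)$, at a cost of $S^2\le\mathcal B$ units. Move to the point $\hat x$ of the best leaf if $\ell+\delta\le\hat g(x)-\delta$. This does not increase $g$, and afterwards $g\le\ell+3\delta$.

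Apply Lemma 6 for $\lceil180\delta/\varepsilon^2\rceil$ steps. Unless an $\varepsilon$-stationary point is found, we reach $x'\in U$ with $g(x')\le\ell-2\delta$. A cell of $U$ containing $x'$ is low. Every cell of $U$ that is not low has $m>g(x')$.

**Step 3: Enclosure.** Start with a set $E$ consisting of that low cell. Call a dyadic cube of side $s$ *saturated* if it contains $s^{N-2}$ cells of $E$. In particular, the cells of $E$ are saturated. Let $V$ be the union of the saturated cubes.

Examine the cells of $U$ that lie outside $V$ and touch it. Whenever a low cell is found, add it to $E$ and update $V$. Since the new cell lies in no saturated cube, $E$ remains sparse. The set $V$ remains connected.

The process ends with $|E|<k$. The maximal saturated cubes are disjoint and satisfy $\sum s^{N-2}=|E|$. Their ancestors have been charged, because each contains a cell of $E$.

Let $U'$ consist of the cells in both $U$ and $V$. A cell outside $U'$ that touches it is either outside $U$, or has been examined and is not low. Thus $(U',x')$ is a trap.

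**Step 4: Cost of the enclosure.** Fix a dyadic side $u$. We count the cubes of side $u$ that are charged in Step 3.

There are at most $k_1/s^{N-2}$ saturated cubes of side $s$, and necessarily $s\le r$. Call a saturated cube *large* if $s\ge u$. The $O(u)$-neighborhoods of the surfaces of all large cubes meet
$$O\Big(\sum_{u\le s\le r}\frac{k_1}{s^{N-2}}\Big(\frac su\Big)^{N-1}\Big)=O\Big(\frac{k_1r}{u^{N-1}}\Big)$$
cubes of side $u$, where the sum is over dyadic $s$. Every other examined cell is within $O(u)$ of a cell of $E$.

Consider a cell of $E$ at distance more than $Cu$ from the initial cell and from all these surfaces. When it was added, it lay in no saturated cube, and $V$ connected it to the initial cell. So a chain of disjoint, touching, saturated cubes of side less than $u$ led from its neighborhood to distance $Cu/2$.

A saturated cube of side $s$ contains at least $s$ cells of $E$. For $C$ large enough, at least $u$ cells of $E$ therefore lie within $Cu$ of the cell considered. By a packing argument, all such cells are covered by $O(k_1/u)$ balls of radius $O(u)$.

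The total number of charged cubes of side $u$ is consequently
$$O\big(1+k_1/u+k_1r/u^{N-1}\big).$$
For $u\le r$, multiplying by $u^2$ gives $O(k_1r)=O(\mathcal B)$ units. For $u>r$, even charging all $(S/u)^N$ cubes costs at most $S^N/r^{N-2}=\mathcal B$ units. Summing over the $O(\log S)$ scales completes the proof. ∎

### C.5 Proof of Theorem 2

The root cube with $x=0$ is a trap. Apply Lemma 8 with $k=k_1$. This costs $\tilde O(\mathcal B)$ units, in addition to the descent.

The new trap is a union of disjoint cubes with $\sum s^{N-2}\le r^{N-2}$. Hence $\sum s^N\le r^N$ and, since $N\ge4$, $\sum s^2\le k_1$. Apply Lemma 8 again with $k=r$. This also costs $\tilde O(\mathcal B)$ units.

The second trap lies in cubes with $\sum s^{N-2}\le r$. Their total volume is at most $r^{N/(N-2)}\le\mathcal B$ cells. Reveal all its cells, at a cost of $O(\mathcal B)$ units, and move to the best one by the rule in Step 2 of Section C.4.

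The current value is now within $4\delta$ of the minimum of $g$ over the part of the trap in $B(0,1)$. The descent in Lemma 6 cannot leave the trap. It must therefore find an $\varepsilon$-stationary point within $O(\delta/\varepsilon^2)$ steps.

The overall success probability is at least $0.7$, and the number of queries is
$$\tilde O\big(\mathcal B/\delta+\delta\varepsilon^{-4}\big)=\tilde O\big(\delta^{-q}+\delta\varepsilon^{-4}\big),\qquad q=\frac{N^2+3N-6}{4N-6}.$$
Choose $\delta=\varepsilon^{4/(q+1)}$, which lies in $[\varepsilon^2,1]$. The resulting exponent is $4q/(q+1)=\bar\kappa_N$. ∎

### C.6 Proof of the upper bounds in Theorem 1

For $\mathcal G_{\rm gap}$, the unprojected descent in Lemma 6 stops within $O(\varepsilon^{-2})$ steps. It uses $\tilde O(\varepsilon^{-4})$ queries.

For $\mathcal G_{\rm dist}$, reveal every cell. This costs $O(S^N)$ units, or $\tilde O(\delta^{-1-N/2})$ queries. The point $\hat x$ of the best cell has value within $2\delta$ of the global minimum. Unprojected descent from that point uses $\tilde O(\delta\varepsilon^{-4})$ further queries. Taking $\delta=\varepsilon^{8/(N+4)}$ gives $\tilde O(\varepsilon^{-4+8/(N+4)})$. ∎
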